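# Bounded Travel in Gradient-based Cooperative Source-Seeking with Noisy Gradients and without Strong Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exponential guarantees for source-seeking under multiplicative gradient noise deteriorate as the field flattens. This paper shows that the distance traveled remains bounded. For every differentiable convex field on $\mathbb R^d$ that has a minimizer, and every noise level $\delta<1$, the length of a noisy gradient trajectory is at most a constant times its initial distance to the minimizers. The constant depends only on $d$ and $\delta$. For $N$ linear parameter varying (LPV) vehicles on a connected graph, with stable tracking loops, a Lipschitz gradient and a small enough gain, we prove convergence and a corresponding bound. The network size enters this bound only through the Lipschitz constant and the algebraic connectivity. For fixed $\delta\in(0,1)$ and large $d$, the best constant for gradient trajectories is triply exponential: it lies between $\exp\exp\exp(d/5)$ and $\exp\exp\exp((1+o(1))\,d\ln d)$. The main tool is a new length bound for approximate projections onto nested convex sets.

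## 1. Introduction

In cooperative source-seeking, a group of vehicles follows measured gradients towards the minimum of a scalar field. Datar et al. (2023) analyze this problem for quasi-LPV vehicles whose gradient error is at most $\delta$ times the true gradient. Their linear matrix inequalities certify exponential convergence for any number of vehicles, provided the field is strongly convex. However, the weakest curvature of an unexplored field is rarely known, and it may be zero. The noise can then push the vehicles along flat directions. It is not clear that they ever settle, or how far they travel.

The noise model appears in Polyak (1987). Rates under strong convexity are studied by Lessard et al. (2016), Gannot (2022) and Vasin and Gasnikov (2026). For merely convex functions, Tyurin et al. (2026) and Vasin et al. (2026) bound function values for algorithms that are given a bound on the distance to a minimizer.

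For exact gradients, Manselli and Pucci (1991) bound the length of descent curves in terms of the dimension and the diameter. Daniilidis et al. (2015) extend this to self-contracted curves, and Gupta et al. (2021) give further bounds. These dimension-dependent results rest on the fact that the distance to every later point decreases, which noise destroys. Noisy trajectories retain a weaker cone property, studied by Daniilidis et al. (2019). They show that it implies finite length for bounded planar curves, but that it admits bounded curves of infinite length in $\mathbb R^3$.

Absil et al. (2005) allow inexact descent directions, but require an analytic function in order to use the Łojasiewicz inequality. Smooth convex functions need not satisfy any inequality of that type (Bolte et al., 2010), and several classical methods fail to converge on them (Bolte and Pauwels, 2022). In Hilbert space, constant relative errors can make proximal iterates unbounded (Gárciga Otero et al., 2001). To our knowledge, even the convergence of noisy gradient trajectories of general convex functions was unknown for $d\ge3$.

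The paper makes four contributions.

1. Approximate projections onto nested convex sets in $\mathbb R^n$ have uniformly bounded length, for any fixed approximation factor (Theorems 4 and 5).
2. For differentiable convex functions with a minimizer and any $\delta<1$, noisy gradient flow has uniformly bounded length. So does noisy gradient descent, given a Lipschitz gradient and suitable step sizes. Only the directions that lack strong convexity count towards the dimension (Theorem 6 and Corollary 7).
3. With stable tracking loops and a small gain, the architecture of Datar et al. (2023) converges on connected graphs for smooth convex objectives with a minimizer. Its travel bound needs no lower bound on the curvature of the field (Theorem 8).
4. For every $\delta>0$, triply exponential growth in $d$ does occur (Theorem 10).

### Notation

Norms are Euclidean. We write $\operatorname{conv}$ for the convex hull, $\operatorname{dist}$ for the distance to a set, $\otimes$ for the Kronecker product, and $a_+=\max(a,0)$. Dropping the vehicle index denotes stacking. Solutions of differential equations are locally absolutely continuous and defined on $[0,\infty)$. The length of a curve is $\int\|\dot y\|\,dt$, and the length of a sequence is the sum of its step lengths.

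## 2. Problem Setup

Consider $N$ vehicles with positions $y_i\in\mathbb R^d$ in a field $\psi:\mathbb R^d\to\mathbb R$. They interact over an undirected graph with Laplacian $\mathcal L$, and a non-empty set $\mathcal V_l$ of them senses the field. As in Datar et al. (2023), the objective for a formation reference $r$ is

$$f(y)=\tfrac12(y-r)^T(\mathcal L\otimes I_d)(y-r)+\sum_{i\in\mathcal V_l}\psi(y_i).\tag{1}$$

**Assumption 1.** The graph is connected, and $\psi$ is convex and differentiable. The gradient of $f$ is $L$-Lipschitz, and the set $\mathcal Y_*$ of minimizers of $f$ is non-empty.

Let $\lambda_2>0$ be the second smallest eigenvalue of $\mathcal L$, with $\lambda_2=\infty$ if $N=1$. Each vehicle tracks a reference generated by a second order filter with gains $k_p,k_d>0$:

$$\begin{aligned}
\dot x_i&=A(\rho_i)x_i+B_q(\rho_i)q_i+B_p(\rho_i)p_i,& y_i&=Cx_i,\\
\dot q&=p,& \dot p&=-k_dp-k_p(\nabla f(y)+e).
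\end{aligned}\tag{2}$$

The scheduling signals $\rho_i(t)$ are measurable and take values in a compact set $\mathcal P$. They may differ between vehicles. They may also depend on the state, as in a quasi-LPV model, provided they remain in $\mathcal P$.

**Assumption 2.** The matrices $A,B_q,B_p$ are continuous on $\mathcal P$, and $C$ is constant. The system $\dot x=A(\rho(t))x$ is exponentially stable, uniformly over all scheduling signals. There is a matrix $X$ with $CX=I$ and $A(\rho)X+B_q(\rho)=0$ on $\mathcal P$.

The last condition says that constant references are tracked exactly. Put $\zeta_i=(x_i-Xq_i,\,p_i)$. The vehicles are *at rest* when $\zeta=0$.

**Assumption 3.** The noise is measurable and satisfies $\|e(t)\|\le\delta\|\nabla f(y(t))\|$ for some $\delta\in[0,1)$.

The restriction $\delta<1$ is necessary, since otherwise the noise can cancel the gradient. We also consider the kinematic model and its discrete counterpart, with gain $\gamma(t)\ge0$:

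$$\dot y=-\gamma(t)\,(\nabla f(y)+e),\tag{3}$$

$$y(t+1)=y(t)-\gamma(t)\,(\nabla f(y(t))+e(t)).\tag{4}$$

**Problem 1.** Under Assumptions 1–3, find gains for which every trajectory converges to a point of $\mathcal Y_*$. Bound its length without a lower bound on the curvature of $\psi$ and without explicit dependence on $N$.

## 3. Review of Supporting Results

This section collects the standard facts used in Section 4.

### 3.1 Properties of $f$ and of the noise

**Lemma 1.** Let $\Pi=\frac1N\mathbf 1\mathbf 1^T\otimes I_d$, an orthogonal projector of rank $d$. Under Assumption 1, $f(y)-\frac\mu2\|(I-\Pi)y\|^2$ is convex for every finite $\mu\in(0,\lambda_2]$.

*Proof.* We have $\mathcal L\otimes I_d\succeq\mu(I-\Pi)$, and $\psi$ is convex. □

The following descent conditions are those of Absil et al. (2005).

**Definition 1.** Let $c\in(0,1]$. A *$c$-descent path* of $f$ is either a locally absolutely continuous curve with

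$$\tfrac{d}{dt}f(y)\le-c\,\|\nabla f(y)\|\,\|\dot y\|\quad\text{almost everywhere},$$

or a sequence with

$$f(y(t))-f(y(t+1))\ge c\,\|\nabla f(y(t))\|\,\|y(t+1)-y(t)\|.$$

In both cases, the velocity or step must vanish where $\nabla f=0$.

**Lemma 2.** Let $f$ be continuously differentiable and let Assumption 3 hold.

1. Solutions of (3) are descent paths with $c=\sqrt{1-\delta^2}$.
2. If $\nabla f$ is $L$-Lipschitz and $\gamma(t)\le\frac{2(1-\sigma)}{(1+\delta)L}$ for some $\sigma\in(0,1)$, then solutions of (4) are descent paths with $c=\sigma\sqrt{1-\delta^2}$.

*Proof.* Write $g=\nabla f(y)$ and $v=g+e$. The noise bound reads $2g^Tv\ge\|v\|^2+(1-\delta^2)\|g\|^2$. Hence $g^Tv\ge\sqrt{1-\delta^2}\,\|g\|\|v\|$, which gives the first statement. Since $\|v\|\le(1+\delta)\|g\|$, we also get $g^Tv\ge\|v\|^2/(1+\delta)$. A step of (4) therefore decreases $f$ by at least $\gamma g^Tv-L\gamma^2\|v\|^2/2\ge\sigma\gamma\, g^Tv$. □

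### 3.2 Mean width

For a compact convex set $K\subset\mathbb R^n$, let $W(K)$ be the average of $\max_{y\in K}u^Ty$ over the ball $\|u\|\le2$. This is a multiple of the mean width, whose use as a potential is due to Manselli and Pucci (1991). Two properties for $K'\subset K$ follow directly from the definition.

- **(W1)** If every point of $K$ is within $D$ of $K'$, then $0\le W(K)-W(K')\le2D$.
- **(W2)** If $\max_Ku^Ty-\max_{K'}u^Ty\ge\Delta$ for all $u$ in a ball of radius $b$ inside $\{\|u\|\le2\}$, then $W(K)-W(K')\ge(b/2)^n\Delta$.

## 4. Main Analysis Results

Theorems 4 and 5 are purely geometric. Theorem 6 applies them to descent paths, and Theorem 8 adds the vehicle dynamics.

### 4.1 Approximate projections onto nested convex sets

**Definition 2.** Let $c\in(0,1]$, and let $S\subset\mathbb R^n$ be non-empty, compact and convex. For points $z_0,\dots,z_J$, put $K_k=\operatorname{conv}(S\cup\{z_k,\dots,z_J\})$. The points form a *$c$-chain with target $S$* if

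$$\operatorname{dist}(z_{k-1},K_k)\ge c\,\|z_k-z_{k-1}\|,\qquad k=1,\dots,J.$$

We write $\ell$ for the length of the chain and $D=\max_k\operatorname{dist}(z_k,S)$.

Thus each step is at most $1/c$ times as long as is needed to enter the next set. Shrinking the target preserves the chain property. Any block $z_i,\dots,z_j$ is a $c$-chain with target $K_j$.

The length bound is proved by induction on $n$. Where $K_k$ has a corner, a step reduces $W$ in proportion to its length. Where it has no corner, the chain is close to the middle of a long segment in $K_k$. The next lemma handles this case by projecting along the segment. Projection alone can destroy the chain property, but a slow contraction towards the segment restores it.

**Lemma 3.** Let $n\ge2$, and suppose that $\ell\le\Gamma'D$ for all $(c/2)$-chains in $\mathbb R^{n-1}$, where $\Gamma'\ge1$. Put $\theta=c/(4\Gamma')$. Consider a $c$-chain in $\mathbb R^n$ whose target contains $z_J$ and a segment with midpoint $m$ and half-length $b>0$. Suppose that

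$$\ell\le\sigma,\qquad\max_k\|z_k-m\|\le\sigma,\qquad\sigma\le\theta b/6.$$

Then $D\ge\theta\ell$.

*Proof.* Take $m=0$. Let $\omega$ be the unit direction of the segment, $Q=I-\omega\omega^T$ and $\beta=2/b$. Then $\beta\sigma\le\theta/3\le1/12$. Let $s_k$ be the length of $z_0,\dots,z_k$, and let $w_k$ be the point of $S$ nearest to $z_k$. Since $z_J\in S$, we have $\|w_k-z_k\|\le\ell$. In the hyperplane $\omega^\perp$, define

$$\phi_k=e^{-\beta s_k},\qquad z_k'=\phi_kQz_k,\qquad S'=\operatorname{conv}\{e^{-3\beta\ell}Qw_k:0\le k\le J\}.$$

We show that $z'$ is a $(c/2)$-chain with target $S'$. Denote its hulls by $K_k'$.

Zero steps of $z$ give zero steps of $z'$, so fix $k$ with $\ell_k=\|z_k-z_{k-1}\|>0$. By separation, there is a unit vector $\nu$ with $\nu^Ty\le\nu^Tz_{k-1}-c\ell_k$ on $K_k$. With $\alpha=\nu^TQz_{k-1}-c\ell_k$, this reads

$$\nu^TQy\le\alpha-(\nu^T\omega)\,\omega^T(y-z_{k-1}),\qquad y\in K_k.$$

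Inserting $y=\pm b\omega$ gives $\alpha\ge|\nu^T\omega|(b-\sigma)$. Hence $\alpha\ge0$ and $|\nu^T\omega|\le\beta\alpha$, so that

$$\nu^TQy\le\alpha\,e^{\beta\|y-z_{k-1}\|},\qquad y\in K_k.\tag{5}$$

We have $\|z_j-z_{k-1}\|\le s_j-s_{k-1}$ for $j\ge k$, and $\|w_j-z_{k-1}\|\le2\ell$ for all $j$. By (5), $\nu^Ty'\le\phi_{k-1}\alpha$ for all $y'\in K_k'$. Since $\nu^Tz_{k-1}'=\phi_{k-1}(\alpha+c\ell_k)$, it follows that

$$\operatorname{dist}(z_{k-1}',K_k')\ge c\,\phi_{k-1}\ell_k.\tag{6}$$

On the other hand,

$$\|z_k'-z_{k-1}'\|\le\phi_{k-1}\ell_k+(\phi_{k-1}-\phi_k)\sigma\le2\phi_{k-1}\ell_k.$$

Thus $z'$ is a $(c/2)$-chain.

Since $\phi_k\ge1/2$, (6) shows that $z'$ has length at least $c\ell/2$. Moreover,

$$\operatorname{dist}(z_k',S')\le D+(\phi_k-e^{-3\beta\ell})\sigma\le D+3\beta\ell\sigma\le D+\theta\ell.$$

The hypothesis gives $c\ell/2\le\Gamma'(D+\theta\ell)$, which is $D\ge\theta\ell$. □

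**Theorem 4.** Every $c$-chain in $\mathbb R^n$ satisfies

$$\ell\le\Gamma_n(c)\,D,\qquad\Gamma_n(c)=(2/c)^{20^nn!}.$$

*Proof.* For $n=1$, the interval $K_{k-1}$ is longer than $K_k$ by $\operatorname{dist}(z_{k-1},K_k)$. Summing gives $c\ell\le2D$.

Let $n\ge2$, assume the result in dimension $n-1$, and put

$$\theta=\frac{c}{4\Gamma_{n-1}(c/2)},\qquad\varepsilon=\frac{\theta}{60n}.$$

We may delete zero steps and assume $D<\ell$. Intersecting $S$ with the closed ball of radius $2\ell$ about $z_0$ does not change $D$. After this, every point of $K_0$ is within $3\ell$ of every $z_i$.

*Step 1: choice of a block.* Fix $i$ such that the chain from $z_i$ onwards has length at least $\ell/2$. For $R>0$, let

$$U_R=\{u:\|u\|=1,\ z_i+Ru\in K_i\}.$$

These sets shrink as $R$ grows, and they are empty for $R>3\ell$. Call $R$ *flat* if $\operatorname{conv}U_R$ contains a point of norm at most $\varepsilon$.

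If a flat radius exists, choose a flat $R$ such that $2R$ is not flat. Otherwise, put $R=\|z_{i+1}-z_i\|$. In both cases $R\le3\ell$, and no radius of at least $2R$ is flat.

Let $j>i$ be the first index for which the block $z_i,\dots,z_j$ has length $\ell_{ij}\ge\varepsilon R$. It exists because $3\varepsilon\le1/2$. Put

$$\Delta=\max_{i\le k\le j}\operatorname{dist}(z_k,K_j)\le\ell_{ij}.$$

*Step 2: $\Delta\ge\theta\ell_{ij}$.* If the last step of the block has length at least $\ell_{ij}/2$, then $\Delta\ge c\ell_{ij}/2\ge\theta\ell_{ij}$.

Otherwise, $\ell_{ij}<2\varepsilon R$ and $j>i+1$, so $R$ is flat. By Carathéodory's theorem, some $\bar u$ with $\|\bar u\|\le\varepsilon$ is a convex combination of $n+1$ points of $U_R$. One of them, $u_1$, has weight at least $1/(n+1)$. Both points $\bar u\pm(u_1-\bar u)/n$ then lie in $\operatorname{conv}U_R$. Hence $K_i$ contains a segment with midpoint $z_i+R\bar u$ and half-length at least $(1-\varepsilon)R/n$.

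Every point of $K_i$ is within $\ell_{ij}<2\varepsilon R$ of $K_j$. Projecting the two endpoints onto $K_j$ gives a segment in $K_j$ whose midpoint $m$ and half-length $b$ satisfy

$$\|m-z_i\|\le3\varepsilon R,\qquad b\ge\frac{(1-\varepsilon)R}{n}-2\varepsilon R\ge\frac{R}{2n}.$$

Lemma 3 applies to the block with target $K_j$ and $\sigma=5\varepsilon R=\theta R/(12n)$. It gives $\Delta\ge\theta\ell_{ij}$.

*Step 3: decrease of $W$.* The radius $R'=4\ell_{ij}/\varepsilon\ge4R$ is not flat. By separation, there is a unit vector $a$ with $a^Tu\le-\varepsilon$ on $U_{R'}$. If $U_{R'}$ is empty, any $a$ will do. Consequently,

$$a^T(y-z_i)\le-\varepsilon\|y-z_i\|\qquad\text{for } y\in K_i,\ \|y-z_i\|\ge R'.\tag{7}$$

Let $z$ be a point of the block at distance $\Delta$ from $K_j$, and note that $\|z-z_i\|\le\varepsilon R'/4$. Choose a unit vector $\nu$ with $\nu^T(y-z)\le-\Delta$ on $K_j$. Consider the vectors

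$$u=\nu+\frac{\Delta}{4R'}(a+w),\qquad\|w\|\le\varepsilon/4,$$

and let $y\in K_j$. If $\|y-z_i\|\le R'$, then $(a+w)^T(y-z)\le2R'$. Otherwise, (7) gives

$$(a+w)^T(y-z)\le-\tfrac34\varepsilon R'+(1+\tfrac\varepsilon4)\tfrac14\varepsilon R'\le0.$$

In both cases $u^T(y-z)\le-\Delta/2$. The vectors $u$ fill a ball inside $\{\|u\|\le2\}$ of radius $\varepsilon\Delta/(16R')\ge\varepsilon^2\theta/64$. Since $z\in K_i$, (W2) yields

$$W(K_i)-W(K_j)\ge\frac\theta2\Big(\frac{\varepsilon^2\theta}{128}\Big)^n\ell_{ij}.\tag{8}$$

*Step 4: summation.* Start at $i=0$ and take consecutive blocks until less than half of the length remains. Summing (8) and using (W1) gives

$$\ell\le8\,(2^{19}n^2)^n\,\theta^{-(3n+1)}D.$$

Write $a_n=20^nn!$. We have $1/\theta\le(2/c)^{4a_{n-1}}$ and $4(3n+1)\le14n$. Also,

$$8(2^{19}n^2)^n\le2^{3+19n+2n^2}\le(2/c)^{6na_{n-1}}.$$

Therefore $\ell\le(2/c)^{20na_{n-1}}D=\Gamma_n(c)D$. □

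Theorem 4 involves the largest distance to the target. The next theorem replaces it by the initial distance.

**Theorem 5.** Every $c$-chain in $\mathbb R^n$ with target $\{z_*\}$ satisfies

$$\ell\le\exp\big(\Gamma_n(c)^{2n+1}\big)\,\|z_0-z_*\|.$$

*Proof.* Take $z_*=0$ and write $\Gamma=\Gamma_n(c)$. Since $0\in K_k$, the chain property gives $\|z_k\|\le(2/c)\|z_{k-1}\|\le\Gamma\|z_{k-1}\|$. We may thus assume $R_0=\|z_0\|>0$.

Put $k_0=0$. Let $k_j$ be the first index with $\|z_{k_j}\|>2\Gamma R_{j-1}$, and put $R_j=\|z_{k_j}\|$. Suppose that this defines $k_1,\dots,k_H$ and no further index. All points up to index $k_j$ have norm at most $R_j$. Moreover, $R_j\le2\Gamma^2R_{j-1}$ and $D\le2\Gamma R_H$.

For $j\ge1$, the block $z_0,\dots,z_{k_j}$ has target $K_{k_j}$ and length at least $R_j/2$. By Theorem 4, it contains a point $w_j$ with

$$\|w_j\|\ge\operatorname{dist}(w_j,K_{k_j})\ge\frac{R_j}{2\Gamma}>R_{j-1}.\tag{9}$$

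In particular, $w_j$ occurs after index $k_{j-1}$.

If $l>j$, then $w_l\in K_{k_j}$ and $\|w_l\|\ge\|w_j\|$. Hence $\|w_j\|\,w_l/\|w_l\|\in K_{k_j}$, and (9) gives

$$\Big\|\frac{w_j}{\|w_j\|}-\frac{w_l}{\|w_l\|}\Big\|\ge\frac1{2\Gamma}.$$

A volume comparison shows that there are at most $(1+4\Gamma)^n$ such directions, so $H\le(5\Gamma)^n$. Applying Theorem 4 once more gives $\ell\le\Gamma D\le(2\Gamma^2)^{H+1}R_0$. The stated bound follows because $\Gamma\ge2^{20}$. □

### 4.2 Length of descent paths

Define

$$\Lambda(d,c)=9c^{-2}\exp\big(\Gamma_{d+1}(c/5)^{2d+3}\big).$$

The next theorem turns a path in $\mathbb R^n$ into a chain in $\mathbb R^{d+1}$. This step removes the dependence on the number of vehicles.

**Theorem 6.** Let $f:\mathbb R^n\to\mathbb R$ be convex and differentiable, with a minimizer $y_*$. Suppose that $f(y)-\frac\mu2\|(I-\Pi)y\|^2$ is convex for some $\mu>0$ and an orthogonal projector $\Pi$ of rank $d$. Then every $c$-descent path has length at most

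$$\Lambda(d,c)\left(\|\Pi(y(0)-y_*)\|+\sqrt{\frac{f(y(0))-f(y_*)}{\mu}}\right).\tag{10}$$

If $\Pi=I$, the second term can be omitted.

*Proof.* A descent path is constant once it reaches a minimizer, so assume $f(y(0))>f(y_*)$. Fix a horizon $T$, an integer in the case of a sequence, and put

$$G_k=2^{-k}\sqrt{\mu\,(f(y(0))-f(y_*))},\qquad u_k=G_k/\mu.$$

Let $t_k$ be the first time in $[0,T]$ at which $\|\nabla f(y(t))\|\le G_k$, or $T$ if there is none. A differentiable convex function has a continuous gradient, so $t_k$ increases to $T$ or to the time at which the path reaches a minimizer.

Write $y^k=y(t_k)$, and let $\ell_k$ be the length of the path between $t_{k-1}$ and $t_k$. The gradient norm exceeds $G_k$ before $t_k$. Hence the length before $t_0$ is at most $u_0/c$, and

$$f(y^{k-1})-f(y^k)\ge c\,G_k\ell_k.$$

Suppose $\ell_k>0$. Then $t_{k-1}<T$, so $g=\nabla f(y^{k-1})$ has norm at most $2G_k$. For any $w$ with $f(w)\le f(y^k)$, the convexity hypothesis gives

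$$\begin{aligned}
c\,G_k\ell_k&\le g^T(y^{k-1}-w)-\tfrac\mu2\|(I-\Pi)(y^{k-1}-w)\|^2\\
&\le2G_k\|\Pi(y^{k-1}-w)\|+2G_k^2/\mu.
\end{aligned}$$

Therefore

$$\|\Pi(y^{k-1}-w)\|\ge c\ell_k/2-u_k,\tag{11}$$

which also holds when $\ell_k=0$.

Identify the range of $\Pi$ with $\mathbb R^d$. Consider the points $z_k=(\Pi y^k,u_k)$, $0\le k\le J$, with target $z_*=(\Pi y_*,0)$. Their hull $K_k$ lies in the convex set

$$\{\Pi w:f(w)\le f(y^k)\}\times[0,u_k].$$

Using (11) and $u_{k-1}-u_k=u_k$, we obtain

$$\operatorname{dist}(z_{k-1},K_k)\ge\max(u_k,\ c\ell_k/2-u_k)\ge\max(u_k,\ c\ell_k/4).$$

Since $\|z_k-z_{k-1}\|\le\ell_k+u_k$, the points form a $(c/5)$-chain. The same estimate gives $\ell_k\le(4/c)\|z_k-z_{k-1}\|$. Finally,

$$\|z_0-z_*\|\le\|\Pi(y(0)-y_*)\|+2u_0/c.$$

Apply Theorem 5, add the initial length $u_0/c$, and let $J$ and then $T$ tend to infinity. This proves (10). If $\Pi=I$, the hypothesis holds for every $\mu$, and we let $\mu\to\infty$. □

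**Corollary 7.** Let $f:\mathbb R^d\to\mathbb R$ be convex and differentiable, with a non-empty set $\mathcal Y_*$ of minimizers, and let Assumption 3 hold.

1. Every solution of (3) converges, and its length is at most $\Lambda(d,\sqrt{1-\delta^2})\operatorname{dist}(y(0),\mathcal Y_*)$. If $\int_0^\infty\gamma\,dt=\infty$, the limit is a minimizer.
2. Under the conditions of Lemma 2(2), every solution of (4) converges, and its length is at most $\Lambda(d,\sigma\sqrt{1-\delta^2})\operatorname{dist}(y(0),\mathcal Y_*)$. If $\sum_t\gamma(t)=\infty$, the limit is a minimizer.

*Proof.* Lemma 2 and Theorem 6 give the length bounds, and finite length implies convergence. The speed or step length is at least $(1-\delta)\gamma\|\nabla f\|$. If $\gamma$ is not integrable or summable, a non-zero gradient at the limit would therefore make the length infinite. □

**Remark 1.** A kinematic vehicle that moves against the measured gradient at constant speed $v$ thus reaches a source within time $\Lambda(d,\sqrt{1-\delta^2})\operatorname{dist}(y(0),\mathcal Y_*)/v$. Theorem 6 also covers $\dot y=-H(t)\nabla f(y)$ for any measurable symmetric $H$ with $0\prec aI\preceq H(t)\preceq bI$. Here $c=a/b$, and no condition on the variation of $H$ is needed.

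### 4.3 Extension to LPV vehicles

Put $\gamma=k_p/k_d$ and $s=q+p/k_d$. By Assumption 2, the dynamics (2) become

$$\begin{aligned}
\dot s&=-\gamma\,(\nabla f(y)+e),\qquad\dot p=-k_dp+k_d\dot s,\\
\tfrac{d}{dt}(x_i-Xq_i)&=A(\rho_i)(x_i-Xq_i)+(B_p(\rho_i)-X)p_i.
\end{aligned}$$

Thus $\zeta$ is the state of a block-diagonal, uniformly exponentially stable cascade with input $\dot s$. Since $y_i=q_i+C(x_i-Xq_i)$, both $y_i-s_i$ and $\dot y_i$ are linear in $\zeta_i$ with bounded coefficients. By variation of constants, there are $a,M>0$ such that

$$\max(\|\zeta\|,\|y-s\|,\|\dot y\|)\le E,\qquad\dot E=-aE+M\|\dot s\|,\quad E(0)=M\|\zeta(0)\|.\tag{12}$$

These constants depend only on the single-vehicle model and on $k_d$.

**Theorem 8.** Let Assumptions 1–3 hold, let $k_d>0$, and let

$$0<\frac{k_p}{k_d}\le\frac{a(1-\delta)}{32(M+1)L}.\tag{13}$$

Then along every solution of (2), $\zeta(t)\to0$ and $y(t)$ converges to a point of $\mathcal Y_*$. Moreover,

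$$\int_0^\infty\|\dot y\|\,dt\le B\Big(1+\sqrt{L/\lambda_2}\Big)\big(\operatorname{dist}(y(0),\mathcal Y_*)+\|\zeta(0)\|\big),\tag{14}$$

where $B$ depends only on $d$, $\delta$, $a$ and $M$.

*Proof.* Put $\eta=(1-\delta)/4$, $G=\|\nabla f(s)\|$ and $\Phi=LE-\eta G$. By (12) and Assumption 3, almost everywhere,

$$\|\dot s+\gamma\nabla f(s)\|\le\gamma(\delta G+2LE),\qquad|\dot G|\le L\|\dot s\|.\tag{15}$$

Where $\Phi>0$, (13) and (15) give

$$\|\dot s\|\le2\gamma(G+LE)\le\frac{4\gamma LE}{\eta}\le\frac{aE}{2(M+1)}.$$

At such times, $\dot E\le-aE/2$ and $\dot\Phi\le L(-aE+(M+1)\|\dot s\|)\le0$. The condition $\Phi\le0$ therefore persists from the first time $t_1\in[0,\infty]$ at which it holds. Before $t_1$, the length of $s$ is at most $E(0)/(M+1)\le\|\zeta(0)\|$.

If $t_1<\infty$, then (15) shows that after $t_1$ the curve $s$ solves (3) with noise level $\delta+2\eta=(1+\delta)/2<1$. Let $y_*$ be the minimizer nearest to $y(0)$. Then

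$$\|s(t_1)-y_*\|\le\|y(0)-y_*\|+(M+1)\|\zeta(0)\|,$$

and $f(s(t_1))-f(y_*)\le\frac L2\|s(t_1)-y_*\|^2$. Lemmas 1 and 2 and Theorem 6 now give a bound of the form (14) for the length of $s$.

In either case, (12) yields

$$\int_0^\infty\|\dot y\|\,dt\le\int_0^\infty E\,dt\le\frac Ma\Big(\|\zeta(0)\|+\int_0^\infty\|\dot s\|\,dt\Big),$$

which proves (14). Since $\|\dot s\|$ is integrable, $E\to0$. Hence $\zeta\to0$, and $y$ and $s$ have a common limit. This limit is a minimizer because $\|\dot s\|\ge\gamma(1-\delta)\|\nabla f(y)\|$. □

**Remark 2.** For a start at rest, Minkowski's inequality turns (14) into a bound on averages over the group. The root mean square distance traveled by the vehicles is at most $B(1+\sqrt{L/\lambda_2})$ times their root mean square initial distance from a minimizing configuration.

## 5. Worst-Case Examples

With exact gradients, a solution of (3) never moves away from a minimizer of a convex function. This section shows that noise can carry it very far away, so that the form of the bounds above is unavoidable.

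### 5.1 From curves to fields

Consider a continuously differentiable curve $Y:[0,T]\to\mathbb R^d$ with $\dot Y\ne0$, and a continuous non-zero vector $\nu(t)$, such that

$$\nu(t)^TY(t)=0,\qquad\nu(t)^TY(t')\ge0\ \ (t'\ge t),\qquad\angle(\nu(t),\dot Y(t))<\arcsin\delta.\tag{16}$$

The next lemma is an elementary version of the construction of convex functions from nested sets, as used by Bolte et al. (2010) and Bolte and Pauwels (2022).

**Lemma 9.** Let (16) hold and let $T'<T$. There is a strongly convex $\psi$, with Lipschitz gradient and minimizer $0$, such that $Y|_{[0,T']}$ is a reparameterized piece of a solution of (3) with $f=\psi$, $\gamma=1$ and noise level $\delta$.

*Proof.* By compactness, there are $\vartheta<\arcsin\delta$ and $h=T/J\le T-T'$ such that $\angle(\nu(t'),\dot Y(t))\le\vartheta$ whenever $|t'-t|\le2h$. With $\nu_i=\nu(ih)$ and $w>0$, put

$$\psi(y)=\tfrac12\sum_{i=1}^Jw^i(-\nu_i^Ty)_+^2+\tfrac12w^{J+1}\|y\|^2.$$

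Let $t\in[(i-1)h,ih]$ with $i<J$. In $-\nabla\psi(Y(t))$, the terms with index below $i$ vanish by (16). The terms $i$ and $i+1$ lie in the convex cone of half-angle $\vartheta$ about $\dot Y(t)$. Their sum has norm at least a positive constant times $w^{i+1}$, because

$$-\nu_{i+1}^TY(t)=\int_t^{(i+1)h}\nu_{i+1}^T\dot Y(t')\,dt'$$

is bounded away from zero. The remaining terms are $O(w^{i+2})$.

For small $w$, the vector $-\nabla\psi(Y(t))$ is therefore non-zero and within angle $\arcsin\delta$ of $\dot Y(t)$. Traverse the curve with velocity equal to the orthogonal projection of $-\nabla\psi$ onto its tangent. The resulting error is at most $\delta\|\nabla\psi\|$. □

### 5.2 Excursions of a single vehicle

**Theorem 10.** For every $\delta\in(0,1)$ there is $d_0$ with the following property. Suppose that either

1. $d\ge2$ and $0<H<\exp\big(\pi\delta/\sqrt{1-\delta^2}\big)$, or
2. $d\ge d_0$ and $H=\exp\exp\exp(d/5)$.

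Then there are a strongly convex $\psi$ on $\mathbb R^d$, with Lipschitz gradient and minimizer $0$, and a solution of (3) with $f=\psi$, $\gamma=1$ and noise level $\delta$, such that

$$\sup_t\|y(t)\|>H\,\|y(0)\|>0.$$

The same holds for (2) with $N=1$ and a start at rest, for any vehicle satisfying Assumption 2, any $k_p,k_d>0$ and any prescribed $L>0$.

*Proof.* In case 1, take $\vartheta<\arcsin\delta$ and, in a coordinate plane,

$$Y(t)=e^{t\tan\vartheta}(\cos t,\sin t),\qquad\nu(t)=(-\sin t,\cos t),\qquad0\le t\le\pi.$$

This pair satisfies (16). Apply Lemma 9 with $T'$ close to $\pi$ and $\vartheta$ close to $\arcsin\delta$. In case 2, apply Lemma 9 with $T'=T/2$ to the pair constructed in the Appendix. In both cases, continue the solution with $e=0$.

For (2), write the solution just obtained as $\dot{\bar y}=-(I+\Delta(\tau))\nabla\psi(\bar y)$ with $\|\Delta(\tau)\|\le\delta$, on a finite interval containing the excursion. Use the field $f=\varepsilon\psi$ and the noise $e(t)=\Delta(\varepsilon\gamma t)\nabla f(y(t))$, where $\gamma=k_p/k_d$. Start at rest at $\bar y(0)$. In the time $\tau=\varepsilon\gamma t$, Section 4.3 gives

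$$\frac{ds}{d\tau}=-(I+\Delta(\tau))\nabla\psi(y),\qquad\|y-s\|\le\frac{M\varepsilon\gamma}{a}\sup_{[0,\tau]}\Big\|\frac{ds}{d\tau}\Big\|.$$

Since $\nabla\psi$ is Lipschitz, Gronwall's inequality bounds $s$ and $ds/d\tau$ on this interval, uniformly for small $\varepsilon$. Hence $y-s\to0$ uniformly as $\varepsilon\to0$. A second application of Gronwall's inequality gives $y\to\bar y$ uniformly. For small $\varepsilon$, the strict inequality persists and $\nabla f$ is $L$-Lipschitz. □

**Remark 3.** Let $\Lambda_*(d,\delta)$ be the best constant in Corollary 7(1). The solutions of (3) above return to the source, so $\Lambda_*\ge H$. For fixed $\delta\in(0,1)$ and large $d$, we conclude that

$$d/5\le\ln\ln\ln\Lambda_*(d,\delta)\le(1+o(1))\,d\ln d.$$

For fixed $d\ge2$ and $\delta\to1$, $\ln\Lambda_*$ lies between two positive powers of $1/(1-\delta)$. In particular, no certificate with dimension-free constants can establish Corollary 7. The examples are necessarily ill-conditioned: since $\psi$ decreases along (3), an excursion by a factor $H$ requires a condition number of at least $H^2$.

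## 6. Conclusions and future work

In finite dimensions, convexity, differentiability and the existence of a minimizer suffice for noisy gradient trajectories to have uniformly bounded length, at every noise level below one. For smooth objectives and small gains, this extends to connected formations of LPV vehicles with stable tracking loops. The dimension that matters is that of the physical space, and the network enters only through $L/\lambda_2$.

The constants obtained here are far too large for numerical design, and sharp values for $d=2,3$ would be useful. The gap between $d$ and $d\ln d$ in Remark 3 remains open. The gain condition (13) is only sufficient, and the full range of gains that ensures bounded travel is also unknown.

## APPENDIX

### Construction of the curve in Theorem 10(2)

Identify $\mathbb R^2$ with $\mathbb C$. Fix a large integer $k$ and put $\eta=k^{-1/4}$. We construct curves $\xi(t)$ and vectors $v(t)$ from circular motions in orthogonal planes. The function

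$$F(u)=v(t)^T\big(\xi(t+u)-\xi(t)\big)$$

is then independent of $t$. We maintain the bounds

$$\|\xi\|\le\tau,\qquad F(u)\ge-\lambda\min(u,\tau)\quad(u\ge0).\tag{A.1}$$

**Initial curve.** Let

$$\xi^0(t)=k^{-1/2}\big(2^{-l}e^{\mathrm i2^lt}\big)_{l=1}^k,\qquad v^0=\dot\xi^0.$$

Then $\|v^0\|=1$ and $F(u)=\frac1k\sum_l2^{-l}\sin(2^lu)$. A term can be negative only if $2^{-l}<u/\pi$. Summing the geometric series gives (A.1) with $\lambda=1/k=\eta^4$ and $\tau=1$.

**Adding a plane.** Given (A.1), put

$$\lambda'=\lambda^{3/2},\qquad\tau'=2\tau\lambda^{-1/2},\qquad\varepsilon=2\lambda^{1/4},\qquad\beta=\tfrac12\lambda^{1/2}.$$

Append the component $\varepsilon\tau'e^{\mathrm it/\tau'}$ to $\xi$ and the component $\varepsilon(-1+\mathrm i\beta)e^{\mathrm it/\tau'}$ to $v$. With $\varphi=u/\tau'$, this adds to $F$ the term

$$8\tau\,(1-\cos\varphi+\beta\sin\varphi).$$

This term is at least

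- $16\tau\beta\varphi/\pi=4\lambda u/\pi\ge\lambda u$ for $0\le\varphi\le\pi/2$;
- $8\tau\ge\lambda\tau$ for $\pi/2\le\varphi\le\pi$;
- $8\tau(1-\sqrt{1+\beta^2})\ge-4\tau\beta^2=-\lambda\tau$ for all $\varphi$.

The new $F$ is therefore non-negative on $[0,\pi\tau']$, and at least $-2\lambda\tau=-\lambda'\tau'$ beyond it. For large $k$ we also have $\tau^2+\varepsilon^2\tau'^2\le\tau'^2$. Thus (A.1) holds with $(\lambda',\tau')$.

After $J$ such steps, $\lambda=\eta^{4(3/2)^J}$. The successive values of $\varepsilon$ are $2\eta^{(3/2)^j}$ for $0\le j<J$. Hence the appended components of $\dot\xi$ and of $v$ have total norm $O(\eta)$, uniformly in $J$.

**Removing the negative part.** Append the real coordinate $\sqrt\lambda\,t$ to $\xi$ and the coordinate $\sqrt\lambda$ to $v$. This adds $\lambda u$ to $F$, so now $F(u)\ge0$ for all $u\ge0$. On $[0,T]$ with $T=\tau/\sqrt\lambda$, we have $\|\xi\|\le2\tau$.

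**Lifting to a cone.** On $[0,T]$, define

$$Y(t)=e^{\eta^2t/\tau}\Big(\frac\tau\eta,\ \xi(t)\Big),\qquad\nu(t)=\Big(-\frac\eta\tau\,v(t)^T\xi(t),\ v(t)\Big).$$

Then $\nu(t)^TY(t')=e^{\eta^2t'/\tau}F(t'-t)$, which gives the first two conditions in (16). Both $\nu$ and

$$e^{-\eta^2t/\tau}\dot Y=\big(\eta,\ \dot\xi+\eta^2\xi/\tau\big)$$

are within $O(\eta)$ of the unit vector $v^0(t)$ padded with zeros, uniformly in $J$ and $t$. Fixing $k=k(\delta)$ large enough gives the angle condition.

Finally,

$$\frac{\|Y(T/2)\|}{\|Y(0)\|}\ge\frac12\exp\Big(\frac12\,\eta^{\,2-2(3/2)^J}\Big).$$

The construction uses $2k+2J+2$ dimensions. Given a large $d$, take $J=\lfloor d/2\rfloor-k-1$ and add a zero coordinate if needed. The triple logarithm of the right-hand side is $\frac d2\ln\frac32+O_\delta(1)$. Since $\frac12\ln\frac32>\frac15$, the ratio exceeds $\exp\exp\exp(d/5)$ for all $d\ge d_0(\delta)$. □
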